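# A One-Variable Proof of the Tracking Bound for Projected Gradient Descent with Time-Varying Costs and Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short proof of the tracking error theorem of Selvaratnam, Shames, Manton and Zamani for projected gradient descent with time-varying strongly convex costs and convex constraints. The optimality of the minimiser and the optimality of the projected point fix the signs of one scalar function at the two ends of an interval. Its derivative is therefore non-positive somewhere, and this yields the bound with the sharp constant. The argument needs no fixed-point lemma, no non-expansiveness of the projection and no contraction theorem. It applies unchanged to star-shaped constraints, for which the iteration map can be discontinuous.**

## I. Introduction

When an optimisation problem changes at every time step, there may be time for only one projected gradient iteration before the next problem arrives. The question is then how far the iterates lag behind the moving minimiser. The main theorem of Selvaratnam, Shames, Manton and Zamani [12, Theorem 3.2] answers this for smooth, strongly convex costs: the new error is at most an explicit multiple of the old error, plus the distance moved by the minimiser. Our purpose is to simplify the proof of that theorem while keeping its full strength.

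We first review the existing proofs. Tracking bounds appear in [9] for unconstrained problems and in [13] for time-varying operators, and their tightness is studied in [6]. The proof in [12] quotes a contraction theorem [2, Proposition 6.1.8]. The simplest complete argument known to us is the Hessian version of this operator proof, forms of which appear in [3, Theorem 11.5], [6, Section 3.1], [11] and [13]. It combines three lemmas:

- **(a)** Projection onto a closed convex set is non-expansive.
- **(b)** The constrained minimiser is a fixed point of the projected gradient map.
- **(c)** The unprojected gradient step is Lipschitz, with a constant given by the eigenvalue bounds on the Hessian.

Taylor, Hendrickx and Glineur [14, Theorem 3.1] obtain the underlying one-step estimate by another route, which needs no second derivatives. They rewrite a weighted sum of four interpolation inequalities using sums of squares, separately in two ranges of step size. Certificates of this kind are simplified in [1], where the gradient descent result concerns unconstrained function values.

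The proof below replaces (a)–(c) by one application of the scalar mean value theorem. Its ingredients are classical. Testing two optimality conditions against each other is standard for variational inequalities [5]. The closest uses we know are in [14] and in the "basic inequality" argument of Pilanci and Wainwright for sketched Newton steps [8]. Taking an inner product with a fixed vector before applying the mean value theorem is a textbook device [10, Theorem 5.19]. The bilinear form that results also governs the rates of Oymak, Recht and Soltanolkotabi [7, Section 1.2]. Our contribution is to combine these ideas in a single scalar function, so that no intermediate lemma remains.

Section II states the setting. Section III contains the proof and compares it with the operator proof. Section IV examines what the proof requires of the constraints, and Section V works through two examples.

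## II. Problem Formulation

The setting is that of [12]. Write $\mathbb{N}_0 := \{0,1,2,\dots\}$, and let $\|\cdot\|$ be the Euclidean norm. At each time $k \in \mathbb{N}_0$, a cost $f_k : \mathbb{R}^n \to \mathbb{R}$ is to be minimised over a set $X_k \subset \mathbb{R}^n$. Constants $0 < \sigma \le L$ are fixed throughout.

*Assumption 1 (Smoothness):* Each $f_k$ is of class $C^2$ and has an $L$-Lipschitz gradient.

*Assumption 2 (Uniform strong convexity):* For all $k$ and all $z \in \mathbb{R}^n$, $\nabla^2 f_k(z) \succeq \sigma I$.

*Assumption 3 (Convex constraints):* The $X_k$ are non-empty closed convex sets.

The difference quotients of $\nabla f_k$ along unit vectors have norm at most $L$, so $\|\nabla^2 f_k(z)v\| \le L\|v\|$ for all $z$ and $v$. Hence, under Assumptions 1 and 2,

$$\nabla^2 f_k(z) \text{ is symmetric, with eigenvalues in } [\sigma, L]. \tag{1}$$

## III. General Error Bounds

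Let $x_k^\star$ be the minimiser of $f_k$ over $X_k$, and let $P_{X_k}(y)$ be the point of $X_k$ nearest to $y$. Both are well defined, since each minimises a continuous, strongly convex function over a non-empty closed convex set. Given $x_0 \in \mathbb{R}^n$ and step sizes $\alpha_k > 0$, projected gradient descent sets

$$x_{k+1} = P_{X_k}\big(x_k - \alpha_k \nabla f_k(x_k)\big). \tag{2}$$

The *tracking error* is $e_k := \|x_k - x_k^\star\|$, and the *estimation error* is $\bar e_k := \|x_{k+1} - x_k^\star\|$. Put

$$\rho_k := \max\{|1 - \alpha_k L|,\ |1 - \alpha_k \sigma|\}.$$

The following statement contains [12, Theorem 3.2]. That theorem takes $\alpha_k < 2/L$, which is the range in which $\rho_k < 1$.

**Theorem 3.1 (Tracking error dynamics):** Under Assumptions 1–3, the iterates (2) satisfy, for every $k \in \mathbb{N}_0$,

$$\bar e_k \le \rho_k e_k \qquad\text{and}\qquad e_{k+1} \le \rho_k e_k + \|x_{k+1}^\star - x_k^\star\|. \tag{3}$$

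*Proof:* Fix $k$ and place the origin at $x_k^\star$. Write $f := f_k$, $\alpha := \alpha_k$, $x := x_k$ and $p := x_{k+1}$, and define

$$\varphi(t) := p^\top\big(t(p - x) + \alpha \nabla f(tx)\big).$$

The points $sp$ with $0 \le s \le 1$ lie in $X_k$. On this interval, therefore, $\alpha f(sp)$ is least at $s = 0$, and $\tfrac12\|sp - x + \alpha\nabla f(x)\|^2$ is least at $s = 1$. Their derivatives at those endpoints are $\varphi(0)$ and $\varphi(1)$ respectively, so

$$\varphi(0) \ge 0 \ge \varphi(1).$$

By the mean value theorem, $\varphi'(t) \le 0$ for some $t \in (0,1)$. This is the first inequality in

$$\|p\|^2 \le p^\top\big(I - \alpha\nabla^2 f(tx)\big)x \le \rho_k\|p\|\,\|x\|.$$

The second holds because, by (1), the matrix is symmetric with eigenvalues in $[-\rho_k, \rho_k]$. Thus $\|p\| \le \rho_k\|x\|$ (trivially so if $p = 0$), which reads $\bar e_k \le \rho_k e_k$. Finally, $e_{k+1} \le \bar e_k + \|x_{k+1}^\star - x_k^\star\|$ by the triangle inequality. ∎

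*Remark 3.1:* The proof does not assume $x_k \in X_k$, which may fail when the constraints move. Nor does it assume $\nabla f_k(x_k^\star) = 0$. The fixed-point property (b) is now a consequence, obtained by taking $e_k = 0$.

*Remark 3.2 (Comparison):* The operator proof takes only a few lines once (a)–(c) are granted, so a fair comparison includes their proofs. For (a), one adds the optimality conditions of two projections and applies the Cauchy–Schwarz inequality. For (b), one compares the optimality condition of $x_k^\star$ with that of the projection of the auxiliary point $x_k^\star - \alpha_k\nabla f_k(x_k^\star)$. For (c), one integrates the Hessian or uses the mean value inequality for vector-valued maps. The two arguments then compare as follows.

| | Operator proof | Proof above |
|---|---|---|
| Intermediate lemmas | three | none |
| Uses of an optimality condition | four | two |
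| Points whose projection is analysed | two | one |
| Mean value step | vector-valued | scalar |
| Eigenvalue bound | once | once |
| Final triangle inequality | once | once |

The two remaining optimality conditions are signs of one-variable derivatives at the ends of an interval. The variational characterisation of projections is not needed as a prior result.

The consequences drawn in [12, Corollaries 3.3 and 3.4] follow in the usual way.

**Corollary 3.2:** Under the hypotheses of Theorem 3.1, and with empty products equal to one, every $N \ge 1$ satisfies

$$e_N \le e_0\prod_{j=0}^{N-1}\rho_j + \sum_{k=0}^{N-1}\|x_{k+1}^\star - x_k^\star\|\prod_{j=k+1}^{N-1}\rho_j. \tag{4}$$

*Proof:* Use (3) and induction on $N$. ∎

**Corollary 3.3 (Steady-state error):** Suppose in addition that $\|x_{k+1}^\star - x_k^\star\| \le V$ and $0 < \epsilon \le \alpha_k \le \bar\alpha < 2/L$ for all $k$. Then $\rho := \sup_k \rho_k < 1$, and

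$$\limsup_{k\to\infty} e_k \le \frac{V}{1-\rho}, \qquad \limsup_{k\to\infty}\bar e_k \le \frac{V\rho}{1-\rho}.$$

*Proof:* Since $\sigma \le L$, we have $\rho_k = \max\{1 - \alpha_k\sigma,\ \alpha_k L - 1\}$. Hence $\rho \le \max\{1 - \epsilon\sigma,\ \bar\alpha L - 1\} < 1$. Now (4) gives $e_N \le \rho^N e_0 + V/(1-\rho)$, and (3) gives $\bar e_N \le \rho e_N$. ∎

## IV. Analysis of Constraints

The proof of Theorem 3.1 uses the convexity of $X_k$ only to keep the segment from $x_k^\star$ to $x_{k+1}$ feasible. A weaker assumption therefore suffices.

*Assumption 4 (Star-shaped constraints):* Each $X_k$ is closed, and $f_k$ has a minimiser $x_k^\star$ over $X_k$ such that $X_k$ contains the segment from $x_k^\star$ to each of its points.

**Proposition 4.1:** Let Assumptions 1, 2 and 4 hold. Let $x_0 \in \mathbb{R}^n$ and $\alpha_k > 0$, and let $x_{k+1}$ be any point of $X_k$ nearest to $x_k - \alpha_k\nabla f_k(x_k)$. Then (3) holds for every $k \in \mathbb{N}_0$.

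*Proof:* With the origin at $x_k^\star$, Assumption 4 gives $s\,x_{k+1} \in X_k$ for $0 \le s \le 1$. The proof of Theorem 3.1 does not use uniqueness of the nearest point, so it applies word for word. ∎

*Remark 4.1:* Sets that are star-shaped about a minimiser are used by Khanh and Lara [4, Section 5] for the proximal point method. For least-squares costs, the rate in [7, Theorem 1.2] covers general non-convex constraints at the price of a factor of two. Under Assumption 4 no such factor appears.

## V. Examples

The first example shows that the bound is attained. The second shows that the proof does not depend on non-expansiveness of the projection or on the contraction theorem.

### A. Unconstrained Example

This is the familiar quadratic construction; compare [6, Section 3.2] and [14, Section 3.1]. Let $X_k = \mathbb{R}$ and $f_k(x) = \tfrac12\lambda_k(x - c_k)^2$, where $\lambda_k \in \{\sigma, L\}$ satisfies $|1 - \alpha_k\lambda_k| = \rho_k$. Then $x_k^\star = c_k$ and

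$$x_{k+1} - c_k = (1 - \alpha_k\lambda_k)(x_k - c_k).$$

Choose each $c_{k+1}$ so that $c_k$ lies between $x_{k+1}$ and $c_{k+1}$. Both inequalities in (3) are then equalities at every step.

### B. Constrained Example

Let every $X_k$ be the L-shaped corridor

$$X = \{(u,v) \in [0,\infty)^2 \mid \min\{u,v\} \le 1\}.$$

Take $f_k(x) = \tfrac12\|x - c_k\|^2$ with $c_k \in (-\infty,1]^2$, so that $\sigma = L = 1$, and let $\alpha_k = \tfrac12$. The minimiser $x_k^\star$ is the componentwise positive part of $c_k$, which lies in $[0,1]^2$. The set $X$ is the union of two convex strips that both contain this square, so Assumption 4 holds. Proposition 4.1 gives

$$e_{k+1} \le \tfrac12 e_k + \|x_{k+1}^\star - x_k^\star\|.$$

For $\delta > 0$, however, the points $(2+\delta,\,2)$ and $(2,\,2+\delta)$ have unique nearest points $(2+\delta,\,1)$ and $(1,\,2+\delta)$ in $X$. As $\delta \to 0$, the first pair merges while the second stays more than $\sqrt2$ apart. Every choice of projection is therefore discontinuous. So is the iteration map, because the gradient step $x \mapsto (x + c_k)/2$ is an affine bijection. Non-expansiveness and contraction both fail here, while the proof of Theorem 3.1 still applies.

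## VI. Conclusion

The tracking theorem of [12] follows, with its sharp constant and for all step sizes at once, from the endpoint signs of one scalar function. The three lemmas of the operator proof are not required. Only one feasible segment is used at each step, so the same proof covers constraints that are star-shaped about the current minimiser.
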